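# A short stability proof, under corrected hypotheses, for bounded-error ellipsoidal state estimation of LTV systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note re-examines the main theorem (Theorem 5.4) of Becis-Aubry [1], on the stability of an ellipsoidal set-membership estimator with sporadic measurements. That theorem cannot be proved as printed. Examples in dimensions one and two refute its claims of boundedness, input-to-state stability (ISS), Lyapunov stability and volume decrease.

We prove a corrected version of its six points, for bounded system data, by an elementary argument that needs neither the Kalman filter nor Riccati bounds. With the minimum-volume or minimum-trace correction, the ellipsoids stay bounded if the equality constraints and the strips of bounded width are uniformly observable over windows of bounded length. With the third correction rule, the error is ISS if this observability comes from measurements to which the rule gives enough weight, and if the noise generators do not fade. The trace statements and the noise-free monotonicity of the axes and of the Lyapunov function hold as printed. The volume statements hold while the shape matrix keeps its rank.

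## 1 Notations and definitions

1. $\|\cdot\|$ is the Euclidean or spectral norm, and $i_1$ is the first basis vector. For a symmetric $S\ge0$, $S^\dagger$ is its pseudo-inverse and $|S|_\dagger$ is the product of its nonzero eigenvalues.

2. $\mathcal E(c,S):=\{c+Mz:\|z\|\le1\}$, where $M$ is any matrix with $MM^T=S$, is a possibly degenerate ellipsoid.

3. Its sum of squared semi-axes is $\ell(S)^2$, where $\ell(S):=\sqrt{\operatorname{tr}S}$. Its pseudo-volume, normalized as in [1], is $\operatorname{vol}_\dagger:=\operatorname{vol}(\mathcal B^q)|S|_\dagger$, where $q=\operatorname{rank}S$ and $\mathcal B^q$ is the unit ball of $\mathbb R^q$.

4. $\rho_S(u):=\sqrt{u^TSu}$ is the support function of $\mathcal E(0,S)$. It is a seminorm, and $\rho_S(u)\le\ell(S)\|u\|$.

5. $U_S(e):=\min\{\|z\|^2:Mz=e\}$. This equals $e^TS^\dagger e$ on the range of $S$ and $+\infty$ elsewhere, whichever factor $M$ is used. Thus $x\in\mathcal E(c,S)$ means $U_S(x-c)\le1$, and $\|e\|\le\ell(S)\sqrt{U_S(e)}$ on the range of $S$.

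6. When an operation turns $(c,S)$ into $(c^+,S^+)$, the symbols $\ell,\rho,U$ refer to the ellipsoid before it and $\ell^+,\rho^+,U^+$ to the one after it. $U$ and $U^+$ are evaluated at the current estimation error.

7. An error $e_k$ is ISS with respect to $w$ [2] if $\|e_k\|\le\phi(\|e_0\|,k)+\psi(\sup_{j<k}\|w_j\|)$, with $\phi$ of class $\mathscr{KL}$ and $\psi$ of class $\mathscr K$.

## 2 Problem formulation

The system is
$$x_{k+1}=A_kx_k+B_k\tau_k+R_kw_k,\qquad \|w_k\|_\infty\le1,\qquad x_0\in\mathcal E(\hat x_0,S_0)\subset\mathbb R^n, \tag{1}$$
with $\tau_k$ known and $S_0>0$. The $m_k\ge0$ nonzero columns of $R_k$ are called *generators*. Put $\Phi_{i,j}:=A_{i-1}\cdots A_j$ and $\Phi_{j,j}:=I$.

At each time $k\ge1$, one receives $p_k\ge0$ measurements of the form
$$\underline y\le f^Tx_k\le\bar y,\qquad \gamma:=\tfrac12(\bar y-\underline y)\in[0,+\infty]. \tag{2}$$
Such a measurement is an equality if $\gamma=0$, a halfspace if $\gamma=\infty$, and a strip otherwise.

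**Assumptions 2.1.** The measurements come from a trajectory of (1). The quantities $\|A_k\|$, $\|f\|$, $m_k$ and $p_k$ are bounded by a constant $K\ge1$. The generators are bounded.

The estimator of [1], recalled in §3 and §4, produces ellipsoids $\mathcal E_k=\mathcal E(\hat x_k,S_k)$, whose shape matrices are written there as $S_k=\varsigma_kP_k$. Set
$$e_k:=x_k-\hat x_k,\qquad \ell_k:=\ell(S_k),\qquad U_k:=U_{S_k}(e_k),\qquad V_k:=\varsigma_kU_k .$$
For $\varsigma_k>0$, $V_k=e_k^TP_k^\dagger e_k$ is the Lyapunov function of [1].

Theorem 5.4 of [1] assumes that $A_k$ is invertible and that $\{A_k,R_k\}$ is uniformly controllable. It also assumes that the strips and halfspaces are *sporadically observable*: their gramian over the last $h$ measurement times has uniform positive bounds, however far apart those times are. In terms of the correction weight $\beta$ and its three optimal values $\beta_{\rm v},\beta_{\rm s},\beta_\varsigma$, it makes six claims.

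1. The axes and the volume of $\mathcal E_k$ are bounded for every $\beta\in\,]0,1[$.
2. Under $\beta_\varsigma$, $V_k$ is an ISS-Lyapunov function and $e_k$ is ISS with respect to the process noise.
3. Under $\beta_{\rm v}$, $\operatorname{vol}_\dagger(\mathcal E_k)/v_k$ is nonincreasing, for an explicit factor $v_k$.
4. Under $\beta_{\rm s}$, $\ell_k^2/s_k$ is nonincreasing, for an explicit factor $s_k$.
5. Under $\beta_\varsigma$ and $R_k=0$, $V_k$ is nonincreasing and the error is Lyapunov stable.
6. If $R_k=0$ and $\|A_k\|\le1$, then (a) the axes, (b) the pseudo-volume and (c) $\ell_k^2$ are nonincreasing under $\beta_\varsigma$, $\beta_{\rm v}$ and $\beta_{\rm s}$ respectively.

**Aims 2.2.** We intend to

1. give a short, self-contained proof of these six points, with corrected hypotheses where needed (Theorem 5.1);
2. show that points 1, 2, 3, 6(b) and the stability claim of point 5 are false as printed (Proposition 5.2).

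## 3 Time update

### 3.1 The prediction rules

The prediction [1, Thms 3.6–3.8] first maps $(\hat x_k,S_k)$ to $(A_k\hat x_k+B_k\tau_k,\ A_kS_kA_k^T)$. It then adds the generators $r$ one at a time, through
$$S^+=(1+\mu)S+(1+\mu^{-1})rr^T, \tag{3}$$
and ends with a matrix $S_{k+1/k}$. The scalar $\varsigma$ is unchanged. The family (3) and its optimization are classical [3, 4]. With $q=\operatorname{rank}S$, the two rules are as follows.

- *Trace rule:* $\mu=\|r\|/\ell$.
- *Volume rule:* $\mu=1/q$ if $r$ is outside the range of $S$. Otherwise $\mu$ is the positive root of $q\mu^2+(q-1)h\mu=h$, where $h=r^TS^\dagger r$.

If $S=0$, we take the exact sum $S^+=rr^T$ and set $\mu=\infty$. Let $t:=1/(1+\mu)$, and let $t_k$ be the product of these numbers over the generators of step $k$.

### 3.2 Effect of one generator

**Lemma 3.1.** *Let the error $e\in\mathcal E(0,S)$ become $e+wr$, with $w\in\mathbb R$. Under either rule, and for all $u$,*
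$$U^+\le tU+(1-t)w^2, \tag{4}$$
$$\mu^{-1}\le n\,(1+\ell/\|r\|), \tag{5}$$
$$\rho^+(u)^2\le2\rho(u)^2+(n+1)\|r\|(\ell+\|r\|)\|u\|^2. \tag{6}$$

**Proof.** See Appendix A. ∎

## 4 Measurement update

### 4.1 The correction rules

The measurements are processed one at a time [1, Thm 4.5]. Let $\mathcal E(c,S)$ be the current ellipsoid and $\eta:=\rho(f)$. If $\eta=0$, nothing is done and we set $\beta=0$, $\kappa=1$. Otherwise put $\varphi:=Sf/\eta$ and define $d$ and $g$ by
$$[d-g,\ d+g]:=[-1,1]\cap\eta^{-1}\big([\underline y,\bar y]-f^Tc\big).$$
Then $|d|+g\le1$ and $g\eta\le\gamma$. For a weight $\beta\in[0,1[$, the update is
$$c^+=c+\beta d\varphi,\qquad S^+=\kappa\,(S-\beta\varphi\varphi^T),\qquad \varsigma^+=\kappa\varsigma,\qquad \kappa:=1+\frac{\beta g^2}{1-\beta}-\beta d^2 . \tag{7}$$
If $g=0$, one takes $\beta=1$ and $\kappa=1-d^2$. If $g=1$, one takes $\beta=0$, in agreement with the three rules below.

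This family, with the volume and trace criteria, is due to Fogel and Huang [5]. The criterion based on $\varsigma$ goes back to Dasgupta and Huang [6], and the clipping of the strip to Belforte, Bona and Cerone [7]. For $g>0$ the rules are:

- $\beta_{\rm v}$ minimizes $|S^+|_\dagger=\kappa^q(1-\beta)|S|_\dagger$, where $q=\operatorname{rank}S$;
- $\beta_{\rm s}$ minimizes $\operatorname{tr}S^+$;
- $\beta_\varsigma$ minimizes $\kappa$. It is $0$ if $c$ satisfies (2). Otherwise it is $1-g/|d|$, which moves $c$ along $Sf$ to the nearest boundary of (2).

For $q\ge2$, the first two costs tend to infinity as $\beta\to1$, so minimizers exist. For $q=1$, their infimum is approached as $\beta\to1$. We then take the limit $c^+=c+d\varphi$, $S^+=g^2S$, which is the exact intersection.

**Definition 4.1.** Fix $\bar\kappa\ge4$. A rule is *admissible* if it is $\beta_{\rm v}$ or $\beta_{\rm s}$, or if it always gives $\kappa\le\bar\kappa$. The *resolution* of a measurement is
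$$\hat\gamma:=\gamma\ \text{ under }\beta_{\rm v}\text{ or }\beta_{\rm s},\qquad \hat\gamma:=\eta\sqrt{1-\beta}\ \text{ under any other rule}.$$

The rule $\beta_\varsigma$ is admissible, since it gives $\kappa\le1$. Any constant $\beta\in\,]0,1[$ is admissible for a suitable $\bar\kappa$, since $\kappa\le1/(1-\beta)$. Equalities always have resolution $0$.

### 4.2 Effect of one measurement

**Lemma 4.1.** *If the state satisfies (2) and $U\le1$, then $U^+\le1$. Under $\beta_\varsigma$, moreover, $U^+\le U$.*

**Proof.** See Appendix B.1. ∎

The next lemma says that a correction leaves thin directions thin, and that a measurement of small resolution makes its own direction thin.

**Lemma 4.2.** *Under an admissible rule, and for all $u$,*
$$\rho^+(u)^2\le\bar\kappa\,\ell\,\|u\|\,\rho(u), \tag{8}$$
$$\rho^+(f)^2\le\max(n,\|f\|,\bar\kappa)\;\hat\gamma\,(\ell+\hat\gamma). \tag{9}$$

**Proof.** See Appendix B.2. ∎

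## 5 Stability analysis

### 5.1 The corrected theorem

We use two conditions, with constants $N\ge1$, $\varrho>0$, $\varepsilon\ge0$ and $r_0>0$.

**(O)** All generators have norm at most $\varepsilon$. For every $k\ge0$ there is $k_0\in\{k+1,\dots,k+N\}$ such that
$$\mathcal O:=\sum_{(i,f)}\Phi_{i,k_0}^Tff^T\Phi_{i,k_0}\ \ge\ \varrho I .$$
The sum runs over the measurements $f$ of resolution at most $\varepsilon$ received at times $i\in\{k_0,\dots,k+N\}$. Other measurements may be present as well.

**(R)** Any $N$ consecutive steps contain a generator of norm at least $r_0$.

Unrolling (3) gives $S_{k+1/k}=\breve A_kS_k\breve A_k^T+G_k$, where $\breve A_k=t_k^{-1/2}A_k$ and $G_k\ge0$ is the matrix $\varsigma_kW_k$ of [1]. As long as $A_kS_kA_k^T\ne0$, define $v_0=s_0=1$ and
$$\frac{v_{k+1}}{v_k}:=\frac{|S_{k+1/k}|_\dagger}{|S_k|_\dagger},\qquad \frac{s_{k+1}}{s_k}:=\operatorname{tr}(\breve A_k\breve A_k^T)+\frac{\operatorname{tr}G_k}{\operatorname{tr}S_k}.$$
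The second ratio is that of [1]. So is the first when the rank is constant: in orthonormal bases of the ranges, the product formula of [1] reduces to it by multiplicativity of determinants.

**Theorem 5.1.** *Under Assumptions 2.1, with either prediction rule and any admissible correction rule, $x_k\in\mathcal E_k$ for all $k$, and the following hold.*

1. *Under (O), there is $C=C(n,K,N,\varrho,\bar\kappa)$ such that*
$$\|e_k\|\le\ell_k\le C\big(2^{-k/N}\ell_0+\varepsilon\big). \tag{10}$$
*In particular, the axes and the pseudo-volume of $\mathcal E_k$ are bounded.*

2. *Under $\beta_\varsigma$,*
$$V_{k+1}-V_k\le-(1-t_k)V_k+(1-t_k)\,\varsigma_0\|w_k\|_\infty^2. \tag{11}$$
*On the runs satisfying (O) and (R), the error is ISS:*
$$\|e_k\|\le C'\big(\lambda^k\|e_0\|+\sup_{j<k}\|w_j\|_\infty\big), \tag{12}$$
*where $C'$ and $\lambda<1$ depend only on $C,n,N,\varepsilon,r_0$ and $S_0$.*

3. *Under $\beta_{\rm v}$, $\operatorname{vol}_\dagger(\mathcal E_k)/v_k$, where defined, does not increase over any step during which the rank stays constant. Hence $\operatorname{vol}_\dagger(\mathcal E_k)\le v_k\operatorname{vol}_\dagger(\mathcal E_0)$ until the rank first drops.*

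4. *Under $\beta_{\rm s}$, $\ell_k^2/s_k$, where defined, is nonincreasing. Hence $\ell_k^2\le s_k\ell_0^2$.*

5. *Under $\beta_\varsigma$ and $R_k\equiv0$, $V_k$ is nonincreasing. The error is Lyapunov stable if $\sup_k\|\Phi_{k,0}\|<\infty$, and also on the runs satisfying (O).*

6. *Let $R_k\equiv0$ and $\|A_k\|\le1$. Then (a) the ordered axes are nonincreasing under $\beta_\varsigma$; (b) the pseudo-volume does not increase under $\beta_{\rm v}$ over any step of constant rank; (c) $\ell_k^2$ is nonincreasing under $\beta_{\rm s}$.*

**Proof.** See Appendix C.1. ∎

**Remark 5.1 (the hypotheses).** Under $\beta_{\rm v}$ and $\beta_{\rm s}$, (O) is ordinary uniform observability of the equalities and of the strips of bounded width. Point 1 then needs neither controllability nor invertibility of $A_k$.

Under $\beta_\varsigma$, (O) holds automatically if the equalities alone are uniformly observable. Otherwise it is a condition on the run. The proof in [1, Prop. C.3] treats the weights $\omega=\varsigma\beta/((1-\beta)\eta^2)$ as uniformly positive, although $\beta_\varsigma$ can vanish. Since $\hat\gamma^2\le\varsigma_0/\omega$, that tacit assumption and sporadic observability with bounded windows together imply (O). Condition (R) follows from uniform controllability, by taking traces, when $A_k^{-1}$ is bounded.

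**Remark 5.2 (the Lyapunov function).** The comparison functions in the proof of [1] depend on $k$. In that weaker sense, (11) makes $V_k$ an ISS-Lyapunov function whenever $m_k\ge1$ and $\varsigma_k>0$: bound $V_k$ by means of the extreme nonzero eigenvalues of $P_k$. That sense does not imply ISS. We do not claim comparison functions independent of $k$, and we prove (12) directly.

**Remark 5.3 (earlier work).** Inequalities like (11) come from [8, 9] and also appear in [1]. Bounding an error by a dead-beat trajectory of the dual system is a classical device of Kalman filtering; see for instance [10]. Cong, Wang and Zhou [11] bound the exact feasible set of a time-invariant system by its last few measurements, which does not by itself control recursively computed outer ellipsoids. The step taken here is to carry the dual trajectory through the estimates (6), (8) and (9). It replaces the Kalman analogy, the imported Riccati bounds and the pseudo-inverse calculus of [1].

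### 5.2 Failure of the uncorrected statement

**Proposition 5.2.** *Each of the following occurs under the hypotheses of [1, Thm 5.4]. Controllability is omitted when $R_k=0$, since the two are incompatible.*

- *(a) With halfspaces only, or with strips at unbounded time gaps, no estimator has bounded enclosures.*
- *(b) With a strip of fixed width at every step, the ellipsoids are unbounded under $\beta=\frac12$, and also under $\beta_\varsigma$.*
- *(c) With such strips, no estimator is ISS with respect to $w$.*
- *(d) For one fixed system with strips of fixed width and $e_0=0$, the error under $\beta_\varsigma$ takes arbitrarily large values as $w$ varies in the unit box.*
- *(e) With $R_k=0$, the error under $\beta_\varsigma$ is not Lyapunov stable.*
- *(f) An equality increases the pseudo-volume, contradicting claims 3 and 6(b).*

**Proof.** See Appendix C.2. ∎

By (d), claim 2 is not rescued by counting the noise bounds and the strip widths as inputs. By (10), the rules $\beta_{\rm v}$ and $\beta_{\rm s}$ are stable in that sense under (O).

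## A Proof of the result of Section 3

The case $S=0$ is immediate, so let $S\ne0$.

*Proof of (4).* Write $e=Mz$ with $MM^T=S$ and $\|z\|^2=U$. The matrix $[\,M/\sqrt t,\ r/\sqrt{1-t}\,]$ is a factor of $S^+$, and it maps $(\sqrt t\,z,\ \sqrt{1-t}\,w)$ to $e+wr$.

*Proof of (5) and (6).* We claim that
$$\mu\le1+\|r\|/\ell,\qquad \mu^{-1}\le n(1+\ell/\|r\|).$$
This is clear for $\mu=\|r\|/\ell$ and for $\mu=1/q$. In the remaining case, $q=1$ gives $\mu=\|r\|/\ell$ again. For $q\ge2$, the quadratic equation gives $\mu\le1$ and $q\mu^2\le h$. Since $h\ge\|r\|^2/\ell^2$,
$$\mu^{-1}=q-1+q\mu/h\le n+\sqrt{q/h}\le n+n\ell/\|r\|.$$
To obtain (6), insert the two bounds in $\rho^+(u)^2=(1+\mu)\rho(u)^2+(1+\mu^{-1})(r^Tu)^2$ and use $\rho(u)\le\ell\|u\|$. ∎

## B Proofs of the results of Section 4

### B.1 Proof of Lemma 4.1

There is nothing to prove if $\eta=0$, or in the rank-one case of $\beta_{\rm v}$ and $\beta_{\rm s}$, where the intersection is exact.

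Otherwise, rotate the factor $M$ of $S$ so that $M^Tf=\eta\,i_1$. Its first column is then $\varphi$. Write $e=Mz$ with $\|z\|^2=U$. Since $z_1=f^Te/\eta$, we have $|z_1-d|\le g$. Moreover,
$$S^+=\kappa M\operatorname{Diag}(1-\beta,1,\dots,1)M^T,\qquad e^+=M(z-\beta d\,i_1).$$
For $\beta<1$ we have $\kappa>0$, and
$$\kappa U^+\le U-z_1^2+\frac{(z_1-\beta d)^2}{1-\beta}=U+\frac{\beta(z_1-d)^2}{1-\beta}-\beta d^2\le U+\kappa-1 .$$
For $\beta=1$ we have $z_1=d$. Then either $\kappa=0$ and $e^+=0$, or again $\kappa U^+\le U-d^2=U+\kappa-1$.

Thus $1-U^+\ge(1-U)/\kappa$ whenever $\kappa>0$. Both assertions follow, since $\kappa\le1$ under $\beta_\varsigma$. ∎

### B.2 Proof of Lemma 4.2

Assume $\eta>0$. Put $S_\perp:=S-\varphi\varphi^T\ge0$ and
$$b:=\kappa(1-\beta)=1-\beta+\beta g^2-\beta(1-\beta)d^2\le1.$$
Then
$$S^+=\kappa S_\perp+b\,\varphi\varphi^T,\qquad \rho^+(f)^2=b\eta^2 .$$
Whenever $\kappa\le\bar\kappa$, we have $S^+\le\bar\kappa S$, which gives (8).

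For rules other than $\beta_{\rm v}$ and $\beta_{\rm s}$, $b\eta^2=\kappa\hat\gamma^2$ gives (9). For $\beta_{\rm v}$ and $\beta_{\rm s}$ with $g=0$ or $q=1$, we have $S^+\le S$ and $\rho^+(f)=g\eta\le\gamma$.

It remains to treat these two rules when $g>0$ and $q\ge2$. At a minimizer, the derivative of the cost in $\beta$ is nonnegative, and it is zero if $\beta>0$. If $\beta=0$, then $\kappa=1$ and (8) is already proved. We use
$$\kappa'=\frac{g^2}{(1-\beta)^2}-d^2,\qquad \kappa\le1+\frac{g^2}{1-\beta}.$$

*Volume.* The derivative condition is $\kappa\le q(1-\beta)\kappa'$. Hence $b\le qg^2$ and $\rho^+(f)^2\le n\gamma^2$, which gives (9).

If $\beta>0$, equality holds, so $g^2/(1-\beta)=\kappa/q+(1-\beta)d^2\le\kappa/2+1$. Thus $\kappa\le4$, which gives (8).

*Trace.* Let $\nu:=\|\varphi\|^2$ and $\sigma:=\operatorname{tr}S_\perp>0$. The cost is $\kappa(\ell^2-\beta\nu)=\kappa\sigma+b\nu$. The derivative condition gives $\kappa\nu\le g^2(\ell^2-\beta\nu)/(1-\beta)^2$. Multiplying by $\kappa(1-\beta)^2$,
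$$b^2\nu\le g^2\operatorname{tr}S^+\le g^2\ell^2 .$$
Since $\eta=f^T\varphi\le\|f\|\sqrt\nu$, we get $b\eta^2\le g\eta\|f\|\ell\le\gamma\|f\|\ell$, which gives (9).

If $\beta>0$, then $\kappa'\sigma=-b'\nu$, and $-b'=1-g^2+(1-2\beta)d^2\le2$. Hence $g^2/(1-\beta)^2\le1+2\nu/\sigma$, and so $\kappa\le2+\sqrt{2\nu/\sigma}$. Now $u^TS_\perp u$ is at most $\rho(u)^2$ and at most $\sigma\|u\|^2$, so it is at most $\sqrt\sigma\,\|u\|\rho(u)$. Therefore
$$\rho^+(u)^2\le2\rho(u)^2+\sqrt{2\nu}\,\|u\|\rho(u)\le4\,\ell\,\|u\|\rho(u),$$
which gives (8). ∎

## C Proofs of the results of Section 5

### C.1 Proof of Theorem 5.1

The linear map does not increase $U$, because $A_kM$ is a factor of $A_kS_kA_k^T$. Applying (4) to each generator then gives
$$U_{S_{k+1/k}}(A_ke_k+R_kw_k)\le t_kU_k+(1-t_k)\|w_k\|_\infty^2 . \tag{13}$$
By Lemma 4.1 and induction, $U_k\le1$. Hence $x_k\in\mathcal E_k$ and $\|e_k\|\le\ell_k$.

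**Point 1.** Below, $C$ denotes varying constants that depend only on $n,K,N,\varrho,\bar\kappa$. Fix $k$ and put $\Lambda:=\ell_k+\varepsilon$. If $\Lambda=0$, then $S_{k+N}=0$ and (15) below is trivial, so assume $\Lambda>0$.

The algorithm goes from $S_k$ to $S_{k+N}$ in $J\le N(2K+1)$ operations, each a linear map, a generator or a measurement. Let $\rho_j$ be the support function after the $j$-th operation.

*Growth in the window.* Summing (6) or (8) over an orthonormal basis gives $\ell^+\le C(\ell+\varepsilon)$, and the same holds for a linear map. So every ellipsoid of the window has $\ell\le C\Lambda$.

*A dual trajectory.* Let $u$ be a unit vector. For the measurements counted in (O), put
$$a_{(i,f)}:=f^T\Phi_{i,k_0}\mathcal O^{-1}\Phi_{k+N,k_0}^Tu,\qquad\text{so that}\qquad \Phi_{k+N,k_0}^Tu=\sum_{(i,f)}a_{(i,f)}\Phi_{i,k_0}^Tf. \tag{14}$$
Start from $u_J:=u$ and go backwards through the operations:

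- across a linear map $A$, set $u_{j-1}:=A^Tu_j$;
- across a counted measurement, set $u_{j-1}:=u_j-a_{(i,f)}f$;
- across any other operation, set $u_{j-1}:=u_j$.

All the $a_{(i,f)}$ and $u_j$ are bounded by $C$. By (14), the vector is zero just before the measurements of time $k_0$. Hence $u_0=0$.

*Propagation.* Let $y_j:=\rho_j(u_j)/\Lambda$ and $\delta:=\varepsilon/\Lambda\le1$. Then $y_0=0$, every $y_j$ is at most $C$, and
$$y_j\le C\sqrt{y_{j-1}+\delta}.$$
Indeed, $y_j=y_{j-1}$ for a linear map. For a generator the inequality follows from (6), and for an uncounted measurement from (8). For a counted measurement, it follows from (8), (9) and the triangle inequality
$$\rho_j(u_j)\le\rho_j(u_{j-1})+|a_{(i,f)}|\,\rho_j(f).$$

By induction, $y_j\le C\delta^{2^{-j}}$. Since $u$ is arbitrary, $\ell_{k+N}\le C\Lambda^{1-\theta}\varepsilon^\theta$ with $\theta:=2^{-N(2K+1)}$. Young's inequality now gives
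$$\ell_{k+N}\le\tfrac12\ell_k+C\varepsilon . \tag{15}$$
Iterate (15) over consecutive windows and use the growth bound inside the last one. This proves (10), for the intermediate ellipsoids as well.

**Point 2.** Under $\beta_\varsigma$, (13) and Lemma 4.1 give
$$U_{k+1}\le t_kU_k+(1-t_k)\|w_k\|_\infty^2 . \tag{16}$$
Since $\varsigma_{k+1}\le\varsigma_k\le\varsigma_0$, (11) follows.

Under (O), all the ellipsoids, including the intermediate ones, have $\ell\le L:=C(\ell_0+\varepsilon)$. By (R) and (5), any $N$ consecutive steps contain a generator with $\mu\ge\mu_0:=1/(n+nL/r_0)$. Iterating (16),
$$U_k\le(1+\mu_0)^{-\lfloor k/N\rfloor}\,\|S_0^{-1}\|\,\|e_0\|^2+\sup_{j<k}\|w_j\|_\infty^2 .$$
Together with $\|e_k\|\le L\sqrt{U_k}$, this gives (12).

**Points 3 and 4.** The weight $\beta=0$ leaves $S$ unchanged, and exact intersections give $S^+\le S$. So a correction under $\beta_{\rm v}$ that keeps the rank does not increase $|S|_\dagger$, and a correction under $\beta_{\rm s}$ never increases $\operatorname{tr}S$.

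Point 3 now follows from the definition of $v_k$. Point 4 follows from $\operatorname{tr}S_{k+1/k}\le\operatorname{tr}(\breve A_k\breve A_k^T)\operatorname{tr}S_k+\operatorname{tr}G_k$.

**Point 5.** Here $t_k=1$, so $U_k$ and $V_k$ are nonincreasing, and $\|e_k\|\le\ell_k\|S_0^{-1}\|^{1/2}\|e_0\|$. It suffices to bound $\ell_k$. Under (O), use (10). If $\Phi_{k,0}$ is bounded, use $S_k\le\Phi_{k,0}S_0\Phi_{k,0}^T$, which holds because $S^+\le S$ under $\beta_\varsigma$.

**Point 6.** The matrix $A_kS_kA_k^T$ has the same eigenvalues as $S_k^{1/2}A_k^TA_kS_k^{1/2}\le S_k$. So the prediction increases none of the ordered eigenvalues. For the corrections, use $S^+\le S$ in (a), and the observation made for points 3 and 4 in (b) and (c). ∎

### C.2 Proof of Proposition 5.2

All the examples use $\tau_k=0$ and the trace rule for prediction. Except in (d) and (f), we take $n=1$, $S_0=1$, $x_k\equiv0$ and $w_k\equiv0$, and the measurement is $|x_k|\le1$ at every step unless stated otherwise. The prediction is then $\sqrt{S_{k+1/k}}=|A|\sqrt{S_k}+|R|$. In every example, sporadic observability holds with $h=1$.

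**(a)** Take $A=R=1$ and $\hat x_0=0$. If the measurement is $x_k\ge-1$, every state in $[0,k]$ is compatible with the data at time $k$. If instead $|x_k|\le1$ is received only at the times $2^j$, every state in $[0,2^j-1]$ is compatible with the data at time $2^{j+1}-1$.

**(b)** Take $A=2$, $R=1$ and $\hat x_0=0$. Then $d=0$ at every step. For $\beta=\frac12$, (7) gives $S^+\ge S/2$, so $S_k\ge2^k$. Under $\beta_\varsigma$ no correction takes place, so $S_k\ge4^k$.

**(c)** Take $A=R=1$ and $\hat x_0=\frac12$. The noise-free trajectories $x_k\equiv0$ and $x_k\equiv\frac12$ produce the same data, so no estimate converges to both. Under $\beta_\varsigma$, $e_k\equiv-\frac12$ for the first one.

**(d)** Take $A=\operatorname{Diag}(2,1)$, $R=S_0=I_2$ and $x_0=\hat x_0=0$. Without corrections, (3) gives $S_k=\operatorname{Diag}(a_k,a'_k)$, where
$$a_{k+1}=\Big(1+\frac2{\vartheta_k}\Big)(4a_k+\vartheta_k),\qquad a'_{k+1}=\Big(1+\frac2{\vartheta_k}\Big)(a'_k+\vartheta_k),\qquad \vartheta_k=\sqrt{4a_k+a'_k}.$$
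Thus $1\le a'_k\le a_k$ and $a_k\ge4^k$. The numbers $\zeta_k:=\sqrt{a'_k/a_k}$ satisfy $\zeta_{k+1}^2\le\zeta_k^2/4+2^{-k}$, so they tend to $0$.

At time $k$, measure along $(1,0)^T$ and then along $(\zeta_k,1)^T$, with strips of half-width $\frac12$ centered on the true outputs. These two vectors form uniformly invertible matrices.

Fix $T\ge1$. Let $w_{T-1}=-w_T=(0,1)^T$ and $w_k=0$ otherwise, so that $x_T=(0,1)^T$ and all other states vanish. The center $0$ satisfies every measurement before the second one of time $T$, so $\beta_\varsigma=0$ until then. That measurement reads $\frac12\le f^Tx_T\le\frac32$, and it moves the center to
$$\hat x_T=\frac{Sf}{2f^TSf}=\Big(\frac1{4\zeta_T},\ \frac14\Big)^T,\qquad S=\operatorname{Diag}(a_T,a'_T).$$
Hence $\|e_T\|\ge1/(4\zeta_T)$, which is unbounded in $T$.

**(e)** Take $A=2$, $R=0$ and $\hat x_0=2^{-j}$. The center satisfies the measurements up to time $j$, so $|e_j|=1$ although $|e_0|=2^{-j}$.

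**(f)** Take $A=I_2$ and $x_k\equiv0$, with $\hat x_0=0$. For claim 3, let $S_0=I_2/16$ and $R=I_2/\sqrt{32}$. For claim 6(b), let $S_0=I_2/4$ and $R=0$. In both cases $S_{1/0}=I_2/4$, so $v_1\operatorname{vol}_\dagger(\mathcal E_0)=\pi/16$, and $v_1=1$ in the second case.

At every step, measure that both coordinates lie in $[-1,1]$. At time $1$ this has no effect. At that time, also impose that the first coordinate is $0$. Then $S_1=\operatorname{Diag}(0,\frac14)$ and $\operatorname{vol}_\dagger(\mathcal E_1)=\frac12>\pi/16$. ∎
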